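\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ov}{\mathrm{ov}}

\title{Inhomogeneous Hyperedges Cannot Be Approximated by Graphs,\\ Even with Auxiliary Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard way to partition a hypergraph is to replace each hyperedge by a graph with similar cut costs. Cliques distort these costs by a factor that grows with the hyperedge size $\delta$. Directed graphs with auxiliary vertices remove the distortion for the most common submodular costs, and they were known to fail for other symmetric submodular costs only by a constant factor. We prove that some symmetric submodular costs incur distortion $\Omega((\delta/\log\delta)^{1/3})$ in every directed graph, regardless of its size and capacities. For an explicit mutual information cost, the distortion is at least $\delta^{1/4}/88$. Both results follow from a new inequality: up to a constant, the expected minimum cut of a pairwise independent set of terminals is at least that of any random set with the same marginals. We also show that, for every $\gamma<1/3$ and infinitely many $\delta$, networks of symmetric submodular hyperedges of any size $k<\delta$ incur distortion $(\delta/k)^\gamma$. Further consequences are polynomial lower bounds for normalized cut reductions, graph-representable energies and deep submodular functions.
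\end{abstract}

\section{Introduction}

Hypergraphs describe relations among more than two objects, and hypergraph partitioning is used to cluster such data in network analysis, computer vision and machine learning. Most partitioning methods first convert the hypergraph into a graph, so that spectral and flow algorithms can be applied. How much is lost in this conversion is a basic question about higher-order models \cite{ABB,IWW}.

Li and Milenkovic \cite{LM} introduced \emph{inhomogeneous} hyperedges, in which each split has its own cost. Their algorithm projects every hyperedge onto a weighted clique, and its guarantee is governed by the factor by which the clique distorts the costs. For symmetric submodular costs on $\delta$ vertices, this factor is $\Theta(\delta)$ in the worst case \cite{DDSSS}.

The example behind this bound, however, is the ordinary all-or-nothing hyperedge, and its distortion disappears once the graph may contain directed arcs and two auxiliary vertices \cite{Lawler}. Such graphs are called \emph{gadgets}. Veldt, Benson and Kleinberg \cite{VBK} constructed exact gadgets for all cardinality-based submodular costs, and conjectured that every submodular cost has one. Exactness can fail, by a four-variable example of \v{Z}ivn\'y, Cohen and Jeavons \cite{ZCJ}. But partitioning algorithms are approximate in any case. If every submodular hyperedge had a gadget of constant or polylogarithmic distortion, inhomogeneous partitioning would reduce to graph partitioning at little cost in quality.

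We show that there is no such reduction. Some symmetric submodular hyperedges have distortion $\Omega((\delta/\log\delta)^{1/3})$ in every gadget. The bound is unconditional and does not restrict the size of the gadget, its capacities, or the time spent constructing it. The reason is that minimum cuts cannot make a pairwise independent set of vertices much cheaper than a fully random set, whereas submodular functions can.

Section~\ref{sec:prelim} formulates the problem and Section~\ref{sec:main} states the results. Sections~\ref{sec:related} and~\ref{sec:app} discuss earlier work and applications. All proofs are in the Appendix.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

A hyperedge $e$ of size $\delta=|e|$ carries a weight function $w:2^e\to\mathbb{R}_{\ge0}$ with $w(\emptyset)=0$. The weight is \emph{symmetric} if $w(S)=w(e\setminus S)$ for all $S$, and \emph{submodular} if $w(S)+w(T)\ge w(S\cup T)+w(S\cap T)$ for all $S,T$. In a hypergraph $\mathcal{H}=(V,E)$ with weights $w_e$, the normalized cut of \cite{LM} is
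\begin{equation}\label{eq:ncut}
\mathrm{NCut}_{\mathcal H}(S)=\Big(\frac1{\vol(S)}+\frac1{\vol(\bar S)}\Big)\sum_{e\in E}w_e(S\cap e),
\qquad \vol(S)=\sum_{v\in S}\sum_{e\ni v}w_e(\{v\}).
\end{equation}

\begin{definition}[see \cite{VBK}]
A \emph{gadget} for $e$ is a finite directed graph on $e\cup W$ with real arc capacities $c(z,z')\ge0$. The vertices of $e$ are its \emph{terminals} and those of $W$ are \emph{auxiliary}. Let $\cut(U)$ be the total capacity of the arcs leaving $U$. The \emph{gadget function} is
\[
g(S)=\min_{T\subseteq W}\cut(S\cup T),\qquad S\subseteq e .
\]
The gadget has \emph{distortion} $\beta\ge1$ for $w$ if
\begin{equation}\label{eq:dist}
w(S)\le g(S)\le\beta\,w(S)\qquad\text{for all }S\subseteq e .
\end{equation}
\end{definition}

By the max-flow min-cut theorem, $g(S)$ is the maximum flow from $S$ to $e\setminus S$. When $W=\emptyset$ and the graph is undirected, \eqref{eq:dist} is the projection constraint of \cite{LM} with nonnegative edge weights. We ask how small $\beta$ can be made when the gadget is unrestricted.

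\begin{example}\label{ex:lawler}
Let $w(S)=1$ for all $\emptyset\ne S\subsetneq e$. A clique satisfying \eqref{eq:dist} has total weight at least $\delta/2$, so some cut has weight at least $\delta/4$. Lawler's gadget has two auxiliary vertices $z,z'$ and unit arcs $v\to z$, $z\to z'$ and $z'\to v$ for $v\in e$. It has distortion $1$.
\end{example}

We call a nonnegative combination of all-or-nothing weights on subsets of $e$ a \emph{hypergraph cut function}. By Example~\ref{ex:lawler}, each of these is a gadget function.

A \emph{polymatroid} on $N$ is a nondecreasing submodular function $h:2^N\to\mathbb{R}$ with $h(\emptyset)=0$. Its \emph{rooted weight} on $e=N\cup\{o\}$ is defined by
\[
w(S)=w(e\setminus S)=h(S),\qquad S\subseteq N.
\]
This weight is symmetric and submodular. For two sets that both avoid or both contain the root $o$, submodularity is inherited from $h$. For $S$ and $e\setminus T$ with $S,T\subseteq N$, it reads $h(S)+h(T)\ge h(S\setminus T)+h(T\setminus S)$, which holds by monotonicity.

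\section{Lower Bounds for Projections with Auxiliary Vertices}\label{sec:main}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ such that, for every sufficiently large $\delta$, there is a symmetric submodular weight on $\delta$ vertices for which every gadget has distortion
\[
\beta\ \ge\ c_0\Big(\frac{\delta}{\log\delta}\Big)^{1/3}.
\]
\end{theorem}

The proof has two parts: an inequality satisfied by all gadget functions, and a weight that violates it by a polynomial factor.

\medskip\noindent\textbf{Minimum cuts under pairwise independence.}
For $\kappa\ge1$, call a random set $X\subseteq e$ \emph{$\kappa$-scattered} if its marginals $\rho_v=\PP(v\in X)$ satisfy
\[
\rho_v\le\frac1{40\kappa}\quad\text{for all }v,\qquad
\PP(u\in X,\ v\in X)\le\kappa\rho_u\rho_v\quad\text{for all }u\ne v .
\]
A pairwise independent set with marginals at most $1/40$ is $1$-scattered.

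\begin{theorem}\label{thm:pair}
Let $g$ be a gadget function, let $X$ be $\kappa$-scattered, and let $e_+=\{v:\rho_v>0\}$. There are numbers $a_v\ge0$, $v\in e_+$, with $\sum_v\rho_va_v\le\EE g(X)$ such that
\begin{equation}\label{eq:affine}
g(Y)\le 40\kappa\,\EE g(X)+4\sum_{v\in Y}a_v\qquad\text{for all }Y\subseteq e_+ .
\end{equation}
In particular, every random set $Y$ with $\PP(v\in Y)\le\lambda\rho_v$ for all $v$ satisfies
\begin{equation}\label{eq:compare}
\EE g(Y)\le(40\kappa+4\lambda)\,\EE g(X).
\end{equation}
\end{theorem}

A gadget can be arbitrarily deep, so the proof cannot afford a loss at each layer. It treats each flow path leaving a terminal $p$ as a whole. If the minimum cut for $X$ crosses the path with constant probability, the path is charged to the first term of \eqref{eq:affine}. Otherwise, few terminals are strongly correlated with any vertex of the path. Given $p\in X$, the terminal $p$ is then usually the only one of these in $X$, and the path can be charged to $a_p$.

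\medskip\noindent\textbf{Weights that violate the inequality.}
We need a weight that is small on a scattered set $X$ and large on a set $Y$ with similar marginals. For Theorem~\ref{thm:main}, we adapt the random matroids of Balcan and Harvey \cite{BH}. A slightly smaller exponent is obtained from an explicit weight, for which $X$ is a random line in a finite plane.

\begin{theorem}\label{thm:mi}
Let $q\ge40$ be a prime power, let $e=\mathbb{F}_q^2$, and let $d$ be the largest integer with $(d+1)(d+2)/2\le q$. Let $F$ be a uniformly random bivariate polynomial over $\mathbb{F}_q$ of total degree at most $d$, and let
\[
w(S)=I\big(F|_S\,;\,F|_{e\setminus S}\big)
\]
be the mutual information between its values on the two sides of the cut. Then every gadget for $w$ has distortion at least $\delta^{1/4}/88$.
\end{theorem}

\noindent\textbf{Gadgets built from smaller hyperedges.}
One might hope to avoid these bounds by projecting onto small hyperedges rather than edges. A \emph{$k$-gadget} is defined like a gadget, except that $\cut(U)$ may also contain any finite number of terms $w_{e'}(U\cap e')$, where $e'\subseteq e\cup W$, $|e'|\le k$, and $w_{e'}$ is an arbitrary symmetric submodular weight.

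\begin{theorem}\label{thm:hier}
For the weight of Theorem~\ref{thm:main}, every $k$-gadget has distortion at least $c_0(\delta/\log\delta)^{1/3}/k$. Moreover, for every $0<\gamma<1/3$ there are infinitely many $\delta$ with the following property. There is a symmetric submodular weight on $\delta$ vertices such that, for all $2\le k<\delta$, every $k$-gadget for it has distortion at least $(\delta/k)^\gamma$.
\end{theorem}

Thus even an unlimited supply of hyperedges of size $\delta^{0.99}$ leaves a polynomial gap.

\medskip\noindent\textbf{The power of auxiliary vertices.}
A lower bound with exponent $1/3$ was known for hypergraph cut functions \cite{BCCX}. It would extend to gadgets if every gadget function were close to a hypergraph cut function. Our last theorem shows that this is false: gadgets are polynomially more expressive.

\begin{theorem}\label{thm:power}
There is an $\varepsilon>0$ such that, for infinitely many $\delta$, some symmetric submodular weight on $\delta$ vertices has a gadget of distortion $1$, while every hypergraph cut function has distortion at least $\delta^\varepsilon$ for it.
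\end{theorem}

\begin{remark}
We do not prove an upper bound matching Theorem~\ref{thm:main}. The only upper bound we use is the distortion $\delta-1$ of Gomory--Hu trees \cite{DDSSS}. Our constants are not optimized, and the bounds give no information for very small hyperedges.
\end{remark}

\section{Related Work and Discussion}\label{sec:related}

Graph models of hyperedges go back to Lawler \cite{Lawler} and to Ihler, Wagner and Wagner \cite{IWW}. For inhomogeneous hyperedges, exact gadgets are known for concave functions of the cardinality \cite{VBK} or of a weighted cardinality \cite{ZS}, and smaller approximate gadgets were given in \cite{BKV}. The conjecture that every submodular weight has an exact gadget is Conjecture~4.9 in the arXiv version of \cite{VBK}.

The same question was studied earlier in pseudo-Boolean optimization and computer vision. Submodular polynomials of degree three are representable by graph cuts \cite{BM,KZ}, but some submodular functions of four variables are not \cite{ZCJ}. Adding a modular term to make such a function a polymatroid, and taking its rooted weight, gives a symmetric weight on five vertices with no exact gadget. The failure of the exact conjecture should therefore be credited to \cite{ZCJ}. That weight has a gadget of distortion at most $4$, and we know of no earlier unbounded lower bound against general gadgets for symmetric or monotone functions.

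The closest quantitative results concern restricted classes. Devanur et al.\ \cite{DDSSS} proved an $\Omega(n^{1/3}/\log^2n)$ lower bound for approximating polymatroids on $n$ elements by coverage functions. Beideman, Chandrasekaran, Chekuri and Xu \cite{BCCX} transferred it to symmetric weights and hypergraph cut functions. These bounds rest on the fact that coverage functions have short approximate descriptions, while the matroids of \cite{BH} do not. Our proof uses no bound on the description of a gadget. The hard function in Appendix~\ref{app:main} is a variant of the one in \cite{BH}, and the new ingredient is Theorem~\ref{thm:pair}. Kenneth and Krauthgamer \cite{KK} studied approximation by sums of smaller hyperedges without auxiliary vertices.

The contrast between pairwise and full independence also arises in stochastic selection. Dughmi, Kalayci and Patel \cite{DKP} showed that pairwise independent sets can have unexpectedly small rank in linear matroids. They, and Gupta, Hu, Kehne and Levin \cite{GHKL}, obtained positive results for several special classes of matroids. Theorem~\ref{thm:pair} is a positive result of this kind for arbitrary capacitated networks.

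Finally, our results concern the replacement of a hyperedge by one fixed graph. They do not apply to algorithms that rebuild the graph as they proceed \cite{AKMSV}, or that avoid projection. In fact, rooted weights are polymatroidal in the sense of Chen, Orecchia and Tani \cite{COT}, who gave an $O(\sqrt{\log|V|})$-approximation for ratio cuts with such weights. The polynomial loss is therefore caused by the projection step.

\section{Applications}\label{sec:app}

\textbf{Normalized cuts.}
Suppose that a symmetric gadget function $g\ge w$ has been chosen for a weight $w$. The \emph{projected objective} is obtained from \eqref{eq:ncut} by replacing each term $t\,w(S\cap e)$ by $t\,g(S\cap e)$, and keeping ordinary edges and volumes unchanged. The distortion shows up in the resulting partition even if this objective is minimized exactly.

\begin{corollary}\label{cor:ncut}
Let $w$ be the weight of Theorem~\ref{thm:main}. For every symmetric gadget function $g\ge w$, there is a hypergraph on $3\delta$ vertices, consisting of ordinary edges and two scaled copies of $w$, in which every minimizer of the projected objective has normalized cut $\Omega((\delta/\log\delta)^{1/3})$ times the optimum.
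\end{corollary}

\noindent\textbf{Energy minimization and learned weights.}
A function $f$ on $2^N$ is \emph{graph-representable} if $f(S)=\min_{T\subseteq W}Q(S\cup T)$, where $Q$ is a submodular polynomial of degree at most two in the indicator variables of $N\cup W$ \cite{KZ}. Constant and linear terms of either sign are allowed.

A \emph{deep submodular function} \cite{BB} is built from nonnegative modular functions by repeatedly taking nonnegative combinations and applying nondecreasing concave functions that vanish at $0$. An arbitrary modular function may be added at the end. These functions are used as a trainable model of submodular costs, and Bilmes and Bai \cite{BB} showed that they cannot express every polymatroid exactly.

\begin{corollary}\label{cor:dsf}
For every sufficiently large $n$, there is a polymatroid $h$ on $n$ elements such that every graph-representable $f$ with $h\le f\le\beta h$ has $\beta=\Omega((n/\log n)^{1/3})$. The same holds for deep submodular functions of any depth and width.
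\end{corollary}

\noindent\textbf{Min-cut models of entanglement.}
The weight in Theorem~\ref{thm:mi} is also the entanglement entropy of a stabilizer state, namely the uniform superposition of the evaluation vectors of all polynomials of degree at most $d$. Bao et al.\ \cite{BCHS} showed that minimum cuts in hypergraphs with auxiliary vertices cannot reproduce all stabilizer entropies exactly. These minimum cuts are gadget functions by Example~\ref{ex:lawler}, so Theorem~\ref{thm:mi} shows that the gap is polynomial in the number of parties.

\appendix

\section{Proof of Theorem~\ref{thm:pair}}

For each value of $X$, fix a set $U_X$ with $U_X\cap e=X$ and $\cut(U_X)=g(X)$. For a vertex $z$ of the gadget, let $A_z$ be the event $\{z\in U_X\}$. For a terminal $v$, this is the event $\{v\in X\}$. Give each arc the length
\[
\ell(z,z')=\PP(A_z\setminus A_{z'}),\qquad\text{so that}\qquad
\sum_{(z,z')}c(z,z')\,\ell(z,z')=\EE g(X).
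\]
For an event $A$, define its set of \emph{heavy} terminals by
\[
H(A)=\{v\in e_+:\ \PP(A\mid v\in X)\ge1/2\}.
\]
If $A\subseteq B$, then $H(A)\subseteq H(B)$.

\begin{lemma}\label{lem:heavy}
If $\PP(B)\le1/(20\kappa)$, then $\sum_{v\in H(B)}\rho_v\le1/(4\kappa)$.
\end{lemma}
\begin{proof}
Let $\sigma=\sum_{v\in H(B)}\rho_v$ and $Z=|X\cap H(B)|$. Then $\EE[Z\mathbf 1_B]\ge\sigma/2$ and $\EE Z^2\le\sigma+\kappa\sigma^2$. The Cauchy--Schwarz inequality gives $\sigma^2/4\le(\sigma+\kappa\sigma^2)/(20\kappa)$, and hence $4\kappa\sigma\le1$.
\end{proof}

For $p\in e_+$, define a second length function and its total cost by
\[
\ell_p(z,z')=\frac1{\rho_p}\,\PP\Big((A_z\setminus A_{z'})\cap\big\{X\cap H(A_z)=\{p\}\big\}\Big),
\qquad a_p=\sum_{(z,z')}c(z,z')\,\ell_p(z,z').
\]
For a fixed arc, the events in this definition are disjoint for different $p$. Therefore $\sum_p\rho_p\ell_p\le\ell$ on every arc, and $\sum_p\rho_pa_p\le\EE g(X)$.

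\begin{lemma}\label{lem:path}
Every directed path from $p\in e_+$ to a terminal $v\ne p$ has $\ell$-length at least $1/(40\kappa)$ or $\ell_p$-length at least $1/4$.
\end{lemma}
\begin{proof}
Let the path be $p=z_0,z_1,\dots,z_r=v$, and suppose that its $\ell$-length is less than $1/(40\kappa)$. Put $B=\bigcup_iA_{z_i}$. An outcome in $B\setminus A_v$ belongs to $A_{z_i}\setminus A_{z_{i+1}}$ for some $i<r$. Hence
\[
\PP(B)\le\rho_v+\frac1{40\kappa}\le\frac1{20\kappa}.
\]
By Lemma~\ref{lem:heavy},
\begin{equation}\label{eq:alone}
\PP\big(X\cap H(B)\not\subseteq\{p\}\ \big|\ p\in X\big)\le\sum_{u\in H(B)\setminus\{p\}}\kappa\rho_u\le\frac14 .
\end{equation}
We have $p\in H(A_{z_0})$. We also have $p\notin H(A_{z_r})$, because $\PP(v\in X\mid p\in X)\le\kappa\rho_v<1/2$. Let $j$ be the first index with $p\notin H(A_{z_j})$, and consider the event
\[
C=\{p\in X\}\cap\{z_j\notin U_X\}\cap\big\{X\cap H(B)\subseteq\{p\}\big\}.
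\]
By the choice of $j$ and \eqref{eq:alone}, $\PP(C)\ge(\frac12-\frac14)\rho_p$.

On $C$ we have $z_0\in U_X$ and $z_j\notin U_X$, so $A_{z_i}\setminus A_{z_{i+1}}$ occurs for some $i<j$. For this $i$, we have $p\in H(A_{z_i})\subseteq H(B)$, and therefore $X\cap H(A_{z_i})=\{p\}$. A union bound gives $\PP(C)\le\rho_p\sum_{i<j}\ell_p(z_i,z_{i+1})$, so the $\ell_p$-length is at least $1/4$.
\end{proof}

Now fix $Y\subseteq e_+$ and put $L=40\kappa\,\ell+4\sum_{p\in Y}\ell_p$. By Lemma~\ref{lem:path}, every path from $Y$ to $e\setminus Y$ has $L$-length at least $1$. Decompose a maximum flow from $Y$ to $e\setminus Y$ into paths $P$ carrying amounts $x_P$. Then
\[
g(Y)=\sum_Px_P\le\sum_Px_PL(P)\le\sum_{(z,z')}c(z,z')L(z,z')=40\kappa\,\EE g(X)+4\sum_{p\in Y}a_p .
\]
This is \eqref{eq:affine}. Taking expectations over $Y$ gives \eqref{eq:compare}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

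Let $N$ have $n=\delta-1$ elements, and set
\[
b=\lceil10\ln n\rceil,\qquad \tau=\Big\lfloor\Big(\frac n{200b}\Big)^{1/3}\Big\rfloor,\qquad
\rho=\frac{4b\tau}n,\qquad M=n^3 .
\]
For sets $X_1,\dots,X_{2M}\subseteq N$ and $J\subseteq[2M]$, write $X_J=\bigcup_{j\in J}X_j$, and define the \emph{overlap} $\ov(J)=\sum_{j\in J}|X_j|-|X_J|$.

\begin{lemma}\label{lem:family}
For large $n$, there are sets $X_1,\dots,X_{2M}\subseteq N$ with the following properties.
\begin{itemize}
\item[1)] In each of the two lists $X_1,\dots,X_M$ and $X_{M+1},\dots,X_{2M}$, every element lies in between $0.9\rho M$ and $1.1\rho M$ sets, and every pair of distinct elements lies in at most $1.1\rho^2M$ sets.
\item[2)] $|X_j|\ge2b\tau$ for all $j$.
\item[3)] $\ov(J)\le b|J|$ whenever $|J|\le2\tau$.
\end{itemize}
\end{lemma}
\begin{proof}
Put each element in each set independently with probability $\rho$. Since $\rho^2M\ge n$, Chernoff bounds show that 1) fails with probability at most $O(n^2)\exp(-\Omega(n))$. Similarly, 2) fails with probability at most $2M\exp(-b\tau/2)=o(1)$.

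Fix $J$ of size $s\le2\tau$. Then $\ov(J)$ is a sum of $n$ independent copies of $(Z-1)_+$, where $Z$ is binomial with parameters $s$ and $\rho$. For large $n$ we have $3s\rho\le1$, so
\[
\EE\exp\big((Z-1)_+\big)\le1+\sum_{i\ge2}\frac{(s\rho)^i}{i!}\,3^{i-1}\le1+3s^2\rho^2 .
\]
Also $3ns\rho^2\le96b^2\tau^3/n\le b/2$. By Markov's inequality,
\[
\PP\big(\ov(J)>bs\big)\le\exp(3ns^2\rho^2-bs)\le\exp(-bs/2)\le n^{-5s}.
\]
There are at most $(2n^3)^s$ choices of $J$, so 3) fails with probability $o(1)$.
\end{proof}

Fix such sets. For $S\subseteq N$ and $J\subseteq[M]$, define
\[
\Phi(S,J)=|S\cup X_J|+\sum_{j\in J}(2b-|X_j|),\qquad
h(S)=\min\Big\{b\tau,\ \min_{J\subseteq[M],\,|J|\le\tau}\Phi(S,J)\Big\}.
\]

\begin{lemma}\label{lem:h}
The function $h$ is a polymatroid. It satisfies $0<h(X_i)\le2b$ for $i\le M$, and $h(X_i)=b\tau$ for $i>M$.
\end{lemma}
\begin{proof}
By property 3),
\begin{equation}\label{eq:phi}
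\Phi(S,J)=|S\setminus X_J|+2b|J|-\ov(J)\ge b|J|\qquad\text{if }|J|\le2\tau .
\end{equation}
Since $\Phi(S,\emptyset)=|S|$, it follows that $h(\emptyset)=0$ and $h(S)>0$ for $S\ne\emptyset$. The function $h$ is nondecreasing because each $\Phi(\cdot,J)$ is.

To prove submodularity, take $S,S'\subseteq N$. If $h(S)=b\tau$, then $h(S\cup S')\le h(S)$ and $h(S\cap S')\le h(S')$, which suffices. The case $h(S')=b\tau$ is the same. Otherwise $h(S)=\Phi(S,J)$ and $h(S')=\Phi(S',J')$ with $|J|,|J'|\le\tau$. On the disjoint union of $N$ and $[M]$, the function $\Phi$ is a coverage function plus a modular function. Therefore
\[
h(S)+h(S')\ge\Phi(S\cup S',J\cup J')+\Phi(S\cap S',J\cap J').
\]
The last term is at least $h(S\cap S')$. The other term is at least $h(S\cup S')$: this holds by definition if $|J\cup J'|\le\tau$, and otherwise \eqref{eq:phi} shows that the term is at least $b\tau$.

For $i\le M$, we have $h(X_i)\le\Phi(X_i,\{i\})=2b$. For $i>M$ and $J\subseteq[M]$ with $|J|\le\tau$, properties 2) and 3) give
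\[
\Phi(X_i,J)=|X_i|+2b|J|-\ov(J\cup\{i\})\ge|X_i|-b\ge b\tau .\qedhere
\]
\end{proof}

Let $w$ be the rooted weight of $h$. Let $X$ be a uniformly random member of the first list and $Y$ one of the second. By property 1), for large $n$ the set $X$ is $2$-scattered, and $\PP(v\in Y)\le2\PP(v\in X)$ for all $v$. By \eqref{eq:compare}, every gadget function on $N\cup\{o\}$ satisfies
\begin{equation}\label{eq:88}
\EE g(Y)\le88\,\EE g(X).
\end{equation}
If $h\le g\le\beta h$ on the subsets of $N$, then Lemma~\ref{lem:h} gives $b\tau\le88\beta\cdot2b$. Hence $\beta\ge\tau/176=\Omega((\delta/\log\delta)^{1/3})$. \qed

\section{Proof of Theorem~\ref{thm:mi}}

Measure information in base $q$, and let $R=(d+1)(d+2)/2$ be the entropy of $F$. The weight $w$ is symmetric, and it is submodular because entropy is.

Let $X$ be a uniformly random line among the $q^2+q$ lines of $\mathbb F_q^2$. It contains a given point with probability $1/q$, and two given points with probability $1/(q^2+q)$. So $X$ is $1$-scattered. On a line, $F$ is a univariate polynomial of degree at most $d$, which gives $w(X)\le d+1$.

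Call $\{(x_i,y_j):i+j\le d\}$ a \emph{triangle} if $x_0,\dots,x_d$ are distinct and $y_0,\dots,y_d$ are distinct. The values on a triangle determine $F$. Indeed, the $R$ polynomials $\prod_{r<i}(x-x_r)\prod_{s<j}(y-y_s)$ with $i+j\le d$ have a triangular evaluation matrix on these points, with nonzero diagonal.

Let $Y$ be a uniformly random translate of a fixed triangle. It is again a triangle, and $\PP(v\in Y)=R/q^2\le1/q$. Since $2(d+1)\le q$, the complement of $Y$ also contains a triangle. Both sides of the cut thus determine $F$, and $w(Y)=R$.

Inequality \eqref{eq:compare} with $\kappa=\lambda=1$ gives $R\le44\beta(d+1)$, that is, $\beta\ge(d+2)/88$. By the maximality of $d$, we have $2(d+2)^2\ge(d+2)(d+3)>2q$. Hence $d+2>\sqrt q=\delta^{1/4}$. \qed

\section{Proof of Theorem~\ref{thm:hier}}

Let $\beta(w)$ be the infimum of the distortions of ordinary gadgets for $w$. Let $D(k)$ be the supremum of $\beta(w)$ over all symmetric submodular weights on at most $k$ vertices. The Gomory--Hu tree of such a weight has distortion at most $k-1$ \cite[Theorem 1.2]{DDSSS}, so $1\le D(k)\le k$.

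Suppose that $w$ has a $k$-gadget of distortion $\beta$, and let $\eta>0$. Replace each of its hyperedges by an ordinary gadget of distortion at most $D(k)+\eta$, with its own new auxiliary vertices. Minimizing first over the new vertices shows that the result has distortion at most $\beta(D(k)+\eta)$ for $w$. Therefore
\begin{equation}\label{eq:compose}
\beta\ge\beta(w)/D(k).
\end{equation}
This proves the first claim.

By Theorem~\ref{thm:main}, the sequence $D(\delta)/\delta^\gamma$ is unbounded. So for infinitely many $\delta$ it is strictly larger than all its earlier terms. For such a $\delta$, there is a weight $w$ on at most $\delta$ vertices with
\[
\frac{\beta(w)}{\delta^\gamma}>\max_{2\le k<\delta}\frac{D(k)}{k^\gamma}.
\]
It has exactly $\delta$ vertices, since $\beta(w)>D(\delta-1)$. The second claim now follows from \eqref{eq:compose}. \qed

\section{Proof of Theorem~\ref{thm:power}}

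\textbf{The weight.}
Let $m$ be large and even. Put $r=20m$ and $s=2^{42}$, let $\Sigma$ be an alphabet of size $s^4$, and let $N=\Sigma^r$. Form a bipartite graph by joining each word $v\in N$ to the pairs $(F,v|_F)$, where $F$ ranges over the $m$-element subsets of $[r]$. Let $h(S)$ be the size of a maximum matching whose left endpoints lie in $S$. This is the rank function of a transversal matroid. Let $w$ be its rooted weight.

The usual matching network has unit arcs from each $v\in N$ to a private copy of $v$, from this copy to the neighbors of $v$, and from each right vertex to $o$. Its gadget function is $h(S)$ if $o\notin S$ and $0$ if $o\in S$. Adding a copy of this network with all arcs reversed and new auxiliary vertices gives a gadget of distortion $1$ for $w$.

For $G\subseteq[r]$, let $Q(v,G)$ be the set of words that agree with $v$ outside $G$. A \emph{box} is a product of $r$ subsets of $\Sigma$, each of size at most $s$. For $|F|=m$ and every box $B$,
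\begin{equation}\label{eq:three}
h(\{v\})=1,\qquad h(Q(v,F))=|Q(v,F)|,\qquad h(B)\le2^rs^m .
\end{equation}
The second equality follows by matching $u$ to $(F,u|_F)$, and the last bound follows by counting the neighbors of $B$.

\medskip\noindent\textbf{Reduction to coverage functions.}
Suppose that a hypergraph cut function $t$, with coefficient $\lambda_T$ on the set $T$, satisfies $w\le t\le(\beta/2)w$. We may assume $|T|\ge2$ for all $T$. For $S\subseteq N$, put $f(S)=\sum_{T:T\cap S\ne\emptyset}\lambda_T$. A uniformly random subset $S'$ of $S$ splits each $T$ that meets $S$ with probability at least $1/2$. Since $h$ is nondecreasing,
\[
h(S)\le t(S)\le f(S)\le2\,\EE t(S')\le\beta h(S).
\]
From now on, we discard $o$ from each $T$. We assume $\beta\le1.5^m$ and derive a contradiction. As $|N|=2^{3360m}$, this will prove the theorem.

\medskip\noindent\textbf{Many points of the sets $T$ are nearly isolated.}
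For $v\in T$, call an $m$-element set $F$ \emph{good for $(T,v)$} if $|T\cap Q(v,F)|\le2\beta$. Let $T'$ consist of those $v\in T$ for which at least a $1/(4\beta)$ fraction of the sets $F$ are good, and put $p_T=|T'|/|N|$.

Every set $Q$ satisfies $f(Q)=\sum_{v\in Q}\sum_{T\ni v}\lambda_T/|T\cap Q|$. So for uniformly random $v$ and $F$, \eqref{eq:three} gives
\[
\EE\sum_{T\ni v}\frac{\lambda_T}{|T\cap Q(v,F)|}\ge1,\qquad\text{while}\qquad\sum_{T\ni v}\lambda_T\le\beta\quad\text{for every }v.
\]
The terms in which $F$ is not good contribute at most $1/2$ to the expectation. The terms in which $F$ is good but $v\notin T'$ contribute at most $1/4$. Therefore
\begin{equation}\label{eq:mass}
\sum_T\lambda_Tp_T\ge\frac14 .
\end{equation}

Next, let $G\subseteq[r]$ have $|G|\ge18m$. We claim that
\begin{equation}\label{eq:sparse}
\frac{|T'\cap Q(u,G)|}{|Q(u,G)|}\le2^r\cdot2\beta s^{-2m}\qquad\text{for every }u\in N .
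\end{equation}
A random $F$ has $|F\setminus G|\ge m/2$ with probability at most $2^m10^{-m/2}$, which is less than $1/(4\beta)$ for large $m$. Hence each $v\in T'$ has a good $F$ with $|F\cap G|\ge m/2$. Fix one of the at most $2^r$ sets $F$ with $|F\cap G|\ge m/2$, and partition $Q(u,G)$ into sets of the form $Q(v,F\cap G)$. Each part has at least $s^{2m}$ words. If a part contains some $v\in T$ for which $F$ is good, then it lies in $Q(v,F)$ and contains at most $2\beta$ words of $T$. Summing over $F$ proves \eqref{eq:sparse}.

\medskip\noindent\textbf{A random box meets too many sets $T$.}
Choose independent uniform letters $b_{i,j}\in\Sigma$ for $i\in[r]$ and $j\in[s]$. For $\alpha\in[s]^r$, let $x(\alpha)=(b_{i,\alpha_i})_{i\in[r]}$. These words form a box $B$. Let $Z$ be the fraction of indices $\alpha$ with $x(\alpha)\in T'$, so that $\EE Z=p_T$.

If $\alpha$ and $\alpha'$ differ exactly on $G$, then given $x(\alpha)$, the word $x(\alpha')$ is uniform in $Q(x(\alpha),G)$. For independent uniform $\alpha$ and $\alpha'$, the probability that $|G|<18m$ is at most $2^rs^{-2m}$. Together with \eqref{eq:sparse}, this gives
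\[
\EE Z^2\le3\beta\,2^rs^{-2m}p_T,\qquad\text{and so}\qquad
\PP(B\cap T\ne\emptyset)\ge\PP(Z>0)\ge\frac{s^{2m}p_T}{3\beta\,2^r}
\]
by the Cauchy--Schwarz inequality. By \eqref{eq:three} and \eqref{eq:mass},
\[
\beta\,2^rs^m\ge\EE f(B)\ge\frac{s^{2m}}{12\beta\,2^r}.
\]
Thus $12\beta^2\ge s^m2^{-40m}=4^m$, which contradicts $\beta\le1.5^m$ for large $m$. \qed

\section{Proof of Corollary~\ref{cor:ncut}}

By \eqref{eq:88} and Lemma~\ref{lem:h}, there are sets $X,Y\subseteq N$ with
\[
g(Y)\le88\,g(X),\qquad 0<w(X)\le2b,\qquad w(Y)=b\tau .
\]
In particular, $g(X)>0$. Take three disjoint cliques $C_1,C_2,C_3$ on $\delta$ vertices each, with edge weight $L$. Add a hyperedge of weight $100w$ whose part $X$ lies in $C_1$ and whose other vertices lie in $C_2$. Add a hyperedge of weight $w$ whose part $Y$ lies in $C_3$ and whose other vertices lie in $C_2$.

Let $L\to\infty$. The projected objective of a cut that splits a clique is bounded below by a positive constant, while that of the remaining cuts is $O(1/L)$. The ratios of the volumes of the cliques tend to $1$. Separating $C_1$, $C_2$ or $C_3$ from the rest has projected boundary $100g(X)$, $100g(X)+g(Y)$ or $g(Y)$, respectively. So for large $L$, every minimizer separates $C_3$ from the rest. However,
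\[
\frac{\mathrm{NCut}_{\mathcal H}(C_3)}{\mathrm{NCut}_{\mathcal H}(C_1)}\ \longrightarrow\ \frac{w(Y)}{100\,w(X)}\ge\frac\tau{200},
\]
which proves the claim. \qed

\section{Proof of Corollary~\ref{cor:dsf}}

Let $h$ be the polymatroid of Lemma~\ref{lem:h}, and let $f(S)=\min_{T\subseteq W}Q(S\cup T)$ satisfy $h\le f\le\beta h$. Then $Q\ge0$, and $Q(T_0)=0$ for some $T_0\subseteq W$.

Up to an additive constant, a submodular quadratic polynomial is an $s$--$o$ cut function in a directed graph on $N\cup W\cup\{s,o\}$ \cite{KZ}. Passing to the residual graph of a maximum flow subtracts the minimum cut value from every cut. Since $\min Q=0$, we may therefore assume that $Q(U)=\cut(U\cup\{s\})$.

By submodularity and nonnegativity, $Q(U\cup T_0)\le Q(U)$ for all $U$. So the minimum defining $f$ may be restricted to $T\supseteq T_0$. No arc of positive capacity leaves $T_0\cup\{s\}$. Deleting these vertices thus gives a gadget on $N\cup\{o\}$ with $g(S)=f(S)$ for all $S\subseteq N$. The last paragraph of Appendix~\ref{app:main} now gives $\beta\ge\tau/176$.

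It remains to check that deep submodular functions are graph-representable. Consider the restrictions to $2^N$ of the functions of gadgets on $N\cup\{o\}$ in which no arc enters $N$. This class contains the nonnegative modular functions, realized by arcs $v\to o$, and it is closed under nonnegative combinations. It is also closed under $g\mapsto\min\{g,t\}$ for $t\ge0$: make the old root auxiliary and join it to a new root by an arc of capacity $t$. On the finitely many values of $g$, a nondecreasing concave function vanishing at $0$ is a nonnegative combination of the functions $\min\{\cdot,t\}$. Hence the class contains every deep submodular function apart from its final modular term. Directed cut functions are submodular quadratic polynomials, and the modular term changes only their linear part. \qed

\end{document}
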